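# A Square-Root Energy-Delay Tradeoff in a Load-Balanced Router

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Load-Balanced Router can save energy by switching off middle-stage nodes. Andrews and Zhang bounded the delay that this causes under random routing. We ask for the best tradeoff over *all* routing rules in which the inputs do not communicate.

Suppose that the router has $n$ ports and $M\ge2$ active middle nodes, a factor $1+\varepsilon\le 2$ more than throughput requires. Traffic is fixed in advance and has burst size $\sigma\ge8$ at each port. Packets may be reordered, and the inputs may share a clock and random bits. Let $\Lambda=\min\{1/\varepsilon,\sigma/\sqrt\varepsilon\}$. For $n\ge\Lambda^2$ we show that the optimal worst-case mean delay is $\Theta(\sigma+M\Lambda)$. The square-root term is achieved by having all inputs send to the same middle node at the same time. Without a common clock the optimum is $\Theta(\sigma+M/\varepsilon)$ for $n\ge\varepsilon^{-2}$. For $n<\Lambda^2$ we determine the optimum within a factor $O(\sqrt{\log 2n})$, and within a constant factor if $\varepsilon\le n^{-2}$.

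## I. Introduction

The Load-Balanced Router [1], [2], [3] sends each packet to its output by way of a middle-stage node. Andrews and Zhang [4] studied this architecture as a means of making power consumption track load, since part of the middle stage can be turned off when traffic is light. They analyzed the rule that picks a uniformly random active node for each packet, and obtained a tradeoff between delay and the number of active nodes.

That tradeoff describes one rule. In this paper we ask how much of it is forced by the architecture. It turns out that a different rule, still with no scheduler and no messages, can meet the same delay target with far fewer spare nodes. To state the question precisely we first review how middle nodes are usually chosen.

### A. Motivation for Local Routing

The appeal of the architecture is that each input acts alone. In the original design [1] the middle node is determined by the time slot, and different inputs use different nodes in any one slot. Periodic traffic can defeat such a fixed pattern. Random routing, which goes back to Valiant [5], does not have this weakness. Another remedy is to spread each input-output flow in round-robin order [2], [3], at an added delay of $O(n^2)$ when there are $n$ middle nodes. Sprinklers [6] coordinates the random choices of the inputs in advance and avoids reordering. Recently McClure et al. [7] compared random spraying with per-destination rotation for fully loaded permutation traffic in fat trees.

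The closest lower bounds are those of Attiya and Hay for parallel packet switches. They show that deterministic inputs that share no information incur a delay linear in the number of ports [8]. They also treat randomized inputs, in a setting where packet order must be preserved and delay is measured against an ideal first-come first-served switch [9]. We follow [4] in allowing reordering, and we seek the dependence of delay on spare capacity. We know of no earlier work that determines this dependence over all rules.

### B. Energy Consideration for the Choice of Rule

Throughput alone fixes a minimum number of active nodes. Each node beyond that number consumes power only to reduce delay. If the fraction of such nodes is $\varepsilon$, random routing leads to queues of order at least $1/\varepsilon$ in a large router, even when the traffic to each output is almost perfectly smooth.

The reason is that independent choices destroy the smoothness. It is not obvious that this can be avoided, because smoothness is a property of the *sum* of $n$ flows and no input sees the sum. We show that a common clock lets the inputs exploit it nonetheless.

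### C. Model and Definition

As in [4], there are $n$ inputs, $n$ outputs and $m$ middle nodes, joined by two full meshes whose links have rate $\alpha/m$. Each link has its own FIFO buffer, and packets have unit size. We index inputs by $i$, middle nodes by $j$ and outputs by $k$.

If the load on each port is at most $\bar r$, then throughput requires $m_0=\bar r m/\alpha$ active nodes. We activate
$$M=(1+\varepsilon)m_0\ge2,\qquad 0<\varepsilon\le1,$$
nodes, at power $w(M)$. We scale time so that $\bar r=1$. A mesh link then takes time $\tau=M/(1+\varepsilon)$ to send a packet.

A *traffic pattern* is a finite set of packets, each with an arrival time $t\ge 0$, an input and an output. It is *admissible* if every interval of length $\ell$ contains at most $\sigma+\ell$ arrivals at any one input, and at most $\sigma+\ell$ arrivals for any one output. Here $\sigma\ge1$. We place no further constraint on individual flows. The pattern is fixed before any random bits are drawn.

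A *local rule* chooses the middle node of a packet when the packet arrives. The choice may depend on the router parameters (including $\sigma$), the identity of the input, the times and destinations of the arrivals at that input so far, and a random string known to all inputs. The rule is *clockless* if translating all arrival times at an input by the same amount never changes the choices of that input. Random routing, round robin and per-flow round robin are clockless.

The *delay* of a packet runs from its arrival until it has crossed the second mesh. Like the end-to-end delay of [4], it excludes resequencing and the output line. The *worst-case mean delay* of a rule is the supremum, over admissible patterns, of the expected average delay of the packets. We write $D^*$ for its infimum over local rules and $D^\circ$ for its infimum over clockless rules. Throughout,
$$\Lambda=\min\{1/\varepsilon,\ \sigma/\sqrt\varepsilon\},$$
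and all implied constants are absolute.

### D. Results

The upper bounds below hold for $\sigma\ge1$ and the lower bounds for $\sigma\ge8$.

- In Section IV we give a local rule under which every packet has delay $O(\sigma+M\Lambda(1+x))$ with probability at least $1-e^{-x}$. The bound does not involve $n$.
- In Section V we show that $D^*=\Omega(\sigma+M\min\{\Lambda,\sqrt n\})$. Hence $D^*=\Theta(\sigma+M\Lambda)$ for $n\ge\Lambda^2$.
- We show that $D^\circ=\Theta(\sigma+M/\varepsilon)$ for $n\ge\varepsilon^{-2}$, so the clock is necessary for the improvement. For example, if $M=n$, $\varepsilon=n^{-1/2}$ and $\sigma$ is constant, then $D^*=\Theta(n^{5/4})$ whereas $D^\circ=\Theta(n^{3/2})$.
- For $\varepsilon\le n^{-2}$ we show that $D^*=\Theta(\sigma+M\min\{n,\sqrt{n\log(2/\varepsilon)}\})$. For all remaining parameters our bounds on $D^*$ differ by a factor $O(\sqrt{\log 2n})$.

In terms of energy, consider a target mean delay of $d$ link transmission times, where $1+\sigma/m_0\ll d\ll\sqrt n$. The fraction of spare nodes needed is $\Theta(1/d)$ without a clock and $\Theta(\min\{1/d,\sigma^2/d^2\})$ with one.

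## II. Throughput Analysis

We begin with two consequences of the link rates. They hold for any routing and any order of service.

**Lemma 1.** *Every rule has worst-case mean delay at least $\max\{M,\sigma/4\}$.*

*Proof.* Each packet needs time $2\tau\ge M$ to cross two links. Now let $\lfloor\sigma\rfloor$ packets for one output arrive at time 0. At most $Mt/\tau\le2t$ of them are delivered by time $t$, so their average delay is at least $(\lfloor\sigma\rfloor+1)/4$. ∎

Let $N(t)$ be the number of packets that arrive before time $t$ and are not delivered by time $t$. The sum of all delays is $\int N(t)\,dt$.

**Lemma 2.** *Suppose that exactly $t-s$ packets for one output arrive in $[s,t)$, and that $C_j$ of them are routed to node $j$. Let $S_j=C_j-(t-s)/M$. Then for all $u\ge0$,*
$$N(t+u)\ge\sum_jS_j^+-\varepsilon(t-s)-2u,$$
*and $\sum_jS_j^+=\sum_j(-S_j)^+=\frac12\sum_j|S_j|$.*

*Proof.* By time $t+u$ node $j$ has delivered at most $(1+\varepsilon)(t+u-s)/M$ of its $C_j$ packets. Summing over the nodes with $S_j>0$ gives the inequality. The identities hold because $\sum_jS_j=0$. ∎

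## III. Overview of Delay Analysis

### A. Relationship with Known Techniques

Berry and Gallager [10] found a square-root tradeoff between power and delay for fading channels. Theirs comes from the convexity of transmission power, whereas ours comes from the limited information at the inputs. Our rule uses time stamps in the manner of VirtualClock [11]. Our hard traffic is a superposition of periodic flows with random phases, familiar from the $nD/D/1$ queue [12]. One step of the lower bound adapts the three-point linearity test of Blum, Luby and Rubinfeld [13].

### B. Our Approach

*a) Send together.* We cut time into windows of length $L$, and during a window all inputs use the same middle node. Each node gets one window in every $M$, at a random position. A window carries at most $L+O(\sigma)$ packets for an output, however many inputs contribute. A middle-stage queue is therefore controlled by a random walk with steps $O(\sigma)$ and drift $-\varepsilon L$. Its size is $O(L+\sigma^2/(\varepsilon L))$, which suggests $L=\sigma/\sqrt\varepsilon$.

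*b) Show that rounding errors are unavoidable.* Let four inputs hold random numbers of packets with a fixed total. If packets were divisible, each node could receive exactly a $1/M$ share. We show that with whole packets, a node can receive a predictable number only if that number is zero or the entire total.

*c) Accumulate the errors.* About $\sigma^2$ flows with random phases can run together within the burst constraint. They create an uncertainty of order $\sigma$ at a typical node. We replace these flows by fresh ones about $1/\varepsilon$ times, so that the uncertainty grows to $\sigma/\sqrt\varepsilon$ before the spare capacity can absorb it.

## IV. Upper Bounds on Delay

We use the following standard inequalities here and in Section V.

**Theorem 3.**

(a) (Hoeffding [14]) *If $X$ lies in an interval of length $\ell$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2\ell^2/8}$. A sum of at most $n$ independent variables, each confined to an interval of length 1, exceeds its mean by more than $y\ge0$ with probability at most $e^{-2y^2/n}$.*

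(b) (Ville's maximal inequality) *If $\eta_1,\eta_2,\dots$ are independent and $\mathbb Ee^{\eta_l}\le1$, then $\Pr[\sup_h\sum_{l\le h}\eta_l>x]\le e^{-x}$.*

(c) *If $S=\sum_l\pm d_l$ with independent fair signs and $v=\sum_l d_l^2$, then $\mathbb E|S|\ge\sqrt{v/3}$ and $\Pr[S\ge\sqrt v/2]=\Pr[S\le-\sqrt v/2]\ge3/32$.*

(d) (Dvoretzky–Kiefer–Wolfowitz, Massart [15]) *For $h$ independent uniform variables $\theta_l\in[0,1)$ and $y\ge0$,*
$$\Pr\Big[\sup_{0\le u\le1}\big|\#\{l:\theta_l<u\}-hu\big|>y\Big]\le2e^{-2y^2/h}.$$

Part (c) follows from $\mathbb ES^4\le3v^2$ by the Hölder and Paley–Zygmund inequalities.

### A. The window rule

Each input stamps its packets in order of arrival. A packet $p$ that arrives at time $t_p$ gets the stamp $s_p=\max\{t_p,s_{p'}+1\}$, where $p'$ is the previous packet at that input. The first packet gets $s_p=t_p$. The stamps have three properties.

- **(S1)** Successive stamps at an input increase by at least 1.
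- **(S2)** $t_p\le s_p\le t_p+\sigma$.
- **(S3)** An interval of length $\ell$ contains at most $2\sigma+\ell$ stamps of packets for any one output.

For (S2), unrolling the recursion gives $s_p=t_{p''}+h-1$, where $h$ counts the packets from some $p''$ through $p$. Admissibility gives $h\le\sigma+t_p-t_{p''}$. Property (S3) follows from (S2) and the output constraint.

Fix an integer $L\ge1$ and let $F=ML$. *Frame* $f$ is the interval $[fF,(f+1)F)$, and it consists of $M$ *windows* of length $L$. A packet belongs to the frame that contains its stamp. A packet $p$ of frame $f$ at input $i$ is routed, on arrival, to node
$$\big(\lfloor s_p/L\rfloor+U_{i,f}\big)\bmod M,$$
where $U_{i,f}$ is uniform on $\{0,\dots,M-1\}$. We consider two versions.

- With *shared windows*, $U_{i,f}=U_f$ for all $i$, and the $U_f$ are independent.
- With *private windows*, $L=1$ and all the $U_{i,f}$ are independent.

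### B. Input stage analysis

**Lemma 4.** *Every packet of frame $f$ reaches the middle stage by time $(f+2)F$.*

*Proof.* Fix a link $ij$ and use induction on $f$. The link receives one window of frame $f$, and hence at most $L$ packets by (S1). These have all arrived by time $(f+1)F$, and they precede the packets of later frames. The packets of earlier frames have left by time $(f+1)F$. The link needs at most $L\tau\le F$ further time. ∎

This bound always holds, so we need no assumption of independence between the two stages.

### C. Middle stage analysis

Fix a packet $p$ of frame $f_0$ with output $k$. Condition on the shift that routes $p$, and let $j$ be its middle node. Let $Y_f$ be the number of packets of frame $f$ that use link $jk$. Put $f_1=f_0+2+\lfloor\sigma/F\rfloor$ and
$$W=\max_{0\le g\le f_1}\Big(\sum_{f=g}^{f_1}\big(Y_f-(1+\varepsilon)L\big)\Big)^+ .$$

**Lemma 5.** *The delay of $p$ is at most $2\sigma+5F+MW$.*

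*Proof.* Consider the packets that link $jk$ serves in the busy period of $p$, up to and including $p$. By FIFO and Lemma 4 they all reach node $j$ by time $(f_0+2)F$. By (S2) their frames are therefore at most $f_1$. Let $g$ be the earliest of their frames. By Lemma 4 the busy period begins by time $(g+2)F$. Since $\tau(1+\varepsilon)L=F$, packet $p$ is delivered by time
$$(g+2)F+\tau\sum_{f=g}^{f_1}Y_f\le(f_1+3)F+MW.$$
Finally, $t_p\ge f_0F-\sigma$. ∎

**Lemma 6.** *For each $x\ge0$, with probability at least $1-e^{-x}$,*
$$W\le4\sigma+\frac{2\sigma}M+\frac{2\sigma^2x}{\varepsilon L}\quad\text{(shared)},\qquad W\le1+\frac{4\sigma}M+\frac x\varepsilon\quad\text{(private)}.$$

*Proof.* Consider shared windows first. Let $A[s,t)$ count the stamps in $[s,t)$ of packets for output $k$, and let
$$\Psi(t)=\sup_{s\le t}\big(A[s,t)-(t-s)\big).$$
By (S3) we have $0\le\Psi\le2\sigma$. The definition also gives
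$$A[s,t)\le(t-s)+\Psi(t)-\Psi(s).$$
Hence $Y_f\le L+\xi_f$, where $\xi_f\in[-2\sigma,2\sigma]$ is the increment of $\Psi$ over the window that frame $f$ assigns to node $j$.

Keeping $j$ fixed, replace the conditioned shift $U_{f_0}$ by a fresh one. This changes any sum of the $\xi_f$ by at most $4\sigma$. The $\xi_f$ are now independent, and each comes from a uniformly random window of its frame. Their means telescope:
$$\sum_{f=g}^{f_1}\mathbb E\xi_f=\frac{\Psi((f_1+1)F)-\Psi(gF)}M\le\frac{2\sigma}M .$$
Let $\theta=\varepsilon L/(2\sigma^2)$ and $\eta_f=\theta(\xi_f-\mathbb E\xi_f-\varepsilon L)$. By Theorem 3(a),
$$\mathbb Ee^{\eta_f}\le e^{2\theta^2\sigma^2-\theta\varepsilon L}=1.$$
Theorem 3(b), applied to $\eta_{f_1},\eta_{f_1-1},\dots,\eta_0$, gives the first bound.

For private windows, replacing the conditioned shift changes $W$ by at most 1. The $Y_f$ are then independent, and each is a sum of independent Bernoulli variables, one per input. So
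$$\mathbb Ee^{\varepsilon Y_f}\le e^{(e^\varepsilon-1)\mathbb EY_f}\le e^{\varepsilon(1+\varepsilon)\mathbb EY_f}.$$
By (S3), the means of $h$ consecutive $Y_f$ sum to at most $h+2\sigma/M$. Theorem 3(b) with $\eta_f=\varepsilon(Y_f-(1+\varepsilon)\mathbb EY_f)$ gives the second bound. ∎

### D. End-to-end delay

Lemmas 5 and 6 combine as follows.

**Theorem 7.** *For every admissible pattern, every packet and every $x\ge0$, with probability at least $1-e^{-x}$ the delay is at most*
$$4\sigma+M\Big(5L+4\sigma+\frac{2\sigma^2x}{\varepsilon L}\Big)\tag{1}$$
*under shared windows, and at most*
$$6\sigma+M(6+x/\varepsilon)\tag{2}$$
*under private windows.*

For $L=\lceil\sigma/\sqrt\varepsilon\rceil$, the bound (1) is at most $4\sigma+(14+2x)M\sigma/\sqrt\varepsilon$. Choosing the better version and integrating over $x$, we obtain $D^*=O(\sigma+M\Lambda)$.

Private windows can be made clockless by letting each input count its frames from its own first arrival. For the analysis, add to all stamps of that input the offset in $[0,M)$ that aligns its frames with the global ones. Then (S1)–(S3) hold with $\sigma+M$ in place of $\sigma$, and the proofs use nothing else about the stamps. Hence $D^\circ=O(\sigma+M/\varepsilon)$.

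### E. Routers with few ports

When $n$ is small it is better to use per-flow round robin [2] with random starting points, as in [7]. Each pair $ik$ deals its packets to the nodes cyclically, starting at an independent uniform node.

**Theorem 8.** *Under this rule, for every admissible pattern and every $y\ge0$, a given packet has delay at most $3\sigma+3(y+4)M$ with probability at least $1-74n^2\varepsilon^{-2}e^{-2y^2/n}$. For $y=n$ the bound always holds.*

*Proof.* Shift time so that the packet $p$ arrives at time 0. Let $k$ be its output, and condition on its node $j$. For any of the $n+1$ links $1j,\dots,nj,jk$, let $C[u,v]$ count the packets that enter the router in $[u,v]$ and use that link.

This count is a sum of $n$ independent terms, one per flow. A flow with $h$ arrivals contributes $\lfloor h/M\rfloor$ or $\lceil h/M\rceil$, with mean $h/M$ unless it is the flow of $p$. We require, for all these links and all integers $a\le a'$, that
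$$C[aM,a'M]\le(a'-a)+\sigma/M+1+y+\varepsilon(|a|+|a'|)/4 .$$
This is always true for $y=n$. In general, by Theorem 3(a), it fails with probability at most
$$(n+1)e^{-2y^2/n}\Big(\sum_{a\in\mathbb Z}e^{-\varepsilon^2a^2/(8n)}\Big)^2\le74n^2\varepsilon^{-2}e^{-2y^2/n}.$$

Suppose that it holds. Let $\Gamma=\sigma+(y+4)M$ and $\varepsilon'=\varepsilon/(1+\varepsilon)$. Rounding the endpoints outward gives, for all real $u\le v$,
$$\tau C[u,v]\le(v-u)+\Gamma+\varepsilon'\Big(\frac{|u|+|v|}4-(v-u)\Big).\tag{3}$$
Take $u$ to be the start of a busy period on an input link, and use $|u|\le|v|+(v-u)$. It follows that a packet for node $j$ that arrives at time $v$ reaches $j$ by time $v+\Gamma+\varepsilon'|v|/2$. In particular $p$ reaches $j$ by time $\Gamma$.

Now consider the packets that link $jk$ serves in the busy period of $p$, up to and including $p$. Let $u\le0$ be the earliest time at which one of them entered the router. The busy period begins by time $u+\Gamma+\varepsilon'|u|/2$, and there are at most $C[u,\Gamma]$ such packets. By (3), $p$ is delivered by time
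$$3\Gamma+\varepsilon'\big(|u|/2-3(|u|+\Gamma)/4\big)\le3\Gamma.\qquad\blacksquare$$

Integrating the tail shows that the mean delay is $O(\sigma+M\min\{n,\sqrt{n\log(2n/\varepsilon)}\})$.

## V. Lower Bounds on Delay

In this section $\sigma\ge8$, and all packets go to a single output. We construct random admissible traffic whose distribution does not depend on the random string of the rule. A lower bound on the expected delay for this traffic then holds for some fixed pattern as well. We make no attempt to optimize constants.

### A. Four flows

Let $B$ be a positive even integer. A *random size vector* $(x_1,\dots,x_4)$ is drawn as follows. With probability $1/2$ it is $(B,B,0,0)$. Otherwise $x_1,x_2$ are independent and uniform on $\{0,\dots,B-1\}$, and
$$x_3=(-x_1-x_2)\bmod B,\qquad x_4=2B-x_1-x_2-x_3 .$$
The sizes always sum to $2B$. In the second case $x_1,x_2,x_3$ are uniform and pairwise independent, and $x_4\in\{0,B\}$ unless $x_1=x_2=x_3=0$.

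**Lemma 9.** *Let $\varphi(x,\omega)$ be integer valued with $\varphi(0,\cdot)=0$. Let $\omega_1,\dots,\omega_4$ be i.i.d. and independent of the size vector, and let $Z=\sum_l\varphi(x_l,\omega_l)$. Then $\Pr[Z=z]\le47/48$ for every $z$ with $0<z<2B$.*

*Proof.* Let $\delta=\Pr[Z\ne z]$, let $g(x,\omega)=\varphi(x,\omega)-zx/(2B)$, and let $G_l=g(x_l,\omega_l)$. In each of the two cases, $\sum_{l}G_l\ne0$ with conditional probability at most $2\delta$.

Let $\rho=\Pr[g(B,\omega_1)\ne0]$. In the first case the sum is $G_1+G_2$. It is nonzero if exactly one term is nonzero, or if both are nonzero with the same sign. Hence
$$2\delta\ge2\rho(1-\rho)+\rho^2/2\ge\rho/2,$$
and so $\rho\le4\delta$.

From now on condition on the second case. If $G_1+G_2+G_3\ne0$, then $x_4\in\{0,B\}$, so either $Z\ne z$ or $g(B,\omega_4)\ne0$. Thus
$$\eta:=\Pr[G_1+G_2+G_3\ne0]\le6\delta .$$
Let $s_l\in\{-1,0,1\}$ be the sign of $G_l$, and let $Y=s_1s_2+s_1s_3+s_2s_3\le3$. By pairwise independence, $\mathbb EY=3(\mathbb Es_1)^2\ge0$. However, $Y=-1$ whenever $G_1,G_2,G_3$ sum to zero and are not all zero, and $Y=0$ when they are all zero. The former event therefore has probability at most $3\eta$. It follows that
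$$\Pr[G_1\ne0]\le4\eta\le24\delta.$$

Finally, $G_1=0$ requires $zx_1/(2B)$ to be an integer. Since $0<z<2B$, this cannot hold for two consecutive values of $x_1$. So $\Pr[G_1\ne0]\ge1/2$ and $\delta\ge1/48$. ∎

### B. One epoch

Let $K$ and $b$ be positive integers, and set
$$B=2bM,\qquad T=2BK,\qquad\mu=T/M=4bK,\qquad\gamma=10^{-4}.$$
An *epoch* is an interval $[t_0,t_0+T)$ together with a pool of $3000K$ inputs. A *flow* of size $x$ and phase $\theta\in[0,1)$ has packets at the times $t_0+(\theta+r)T/x$ for $r=0,\dots,x-1$. The traffic of the epoch is drawn in four independent steps.

1. Draw two independent size vectors.
2. Draw an ordered list of $8K$ distinct inputs uniformly from the pool, and arrange them in $K$ pairs of groups of four. In every pair, the first group takes its sizes from the first vector and the second group from the second vector.
3. Give each of these inputs an independent uniform phase.
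4. For each pair toss a fair coin to decide which of its two groups sends its flows. The other group is silent.

Exactly $T$ packets arrive. Let $\Delta(t)$ be the number that arrive in $[t_0,t)$, minus $t-t_0$. Call the epoch *smooth* if $|\Delta|\le\sigma/2$ throughout. Since $\Delta$ vanishes at both ends, any sequence of consecutive smooth epochs is admissible.

**Lemma 10.** *If $K=1$ or $K\le(\sigma/48)^2$, then the epoch is smooth with probability at least $1-\gamma$.*

*Proof.* Let $y=x(t-t_0)/T$ have fractional part $u$. A flow of size $x$ has $\lfloor y\rfloor+\mathbf 1[\theta<u]$ arrivals before $t$, so it contributes $\mathbf 1[\theta<u]-u$ to $\Delta(t)$. If $K=1$, then $|\Delta|\le4\le\sigma/2$.

In general the active flows fall into eight *classes*, one for each entry of the two vectors. A class has at most $K$ flows, all of the same size. By Theorem 3(d), its contribution ever exceeds $3\sqrt K$ in absolute value with probability at most $2e^{-18}$. We have $24\sqrt K\le\sigma/2$ and $16e^{-18}<\gamma$. ∎

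Fix the random string and any earlier traffic. Let $\varphi_j(x,\omega)$ be the number of packets that a flow of size $x$ sends to node $j$, where $\omega$ consists of its input and its phase. This is well defined because the rule is local. Let $X_j$ be the total number of packets that the epoch sends to $j$. The next lemma says that many nodes have a load that is either unpredictable or far below the fair share $\mu$.

**Lemma 11.** *At least $M/3$ nodes $j$ satisfy*
$$\Pr\big[|X_j-z|\ge\sqrt K/60\big]+\Pr[X_j\le\mu/2]\ge2\gamma\quad\text{for all real }z.\tag{4}$$
*This remains true after conditioning on any event of probability at least $1-\gamma$.*

*Proof.* For a node $j$, let $y_a,y_a'$ be the numbers of packets that the two groups of pair $a$ would send to $j$. Let $Z_j,Z_j'$ be the corresponding numbers when the eight inputs of a pair are drawn with replacement and $\varphi_j$ is evaluated separately for each flow. Then $Z_j$ and $Z_j'$ are i.i.d. and Lemma 9 applies to them. The law of $(y_a,y_a')$ is that of $(Z_j,Z_j')$ conditioned on the eight inputs being distinct. That event fails with probability at most $28/3000$.

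Since $\sum_jZ_j=4bM$, at least $M/3$ nodes have $\mathbb EZ_j\le6b$. Fix such a node. It has $\Pr[Z_j=2B]\le6/(4M)\le3/4$. Let $V=\sum_a(y_a-y_a')^2$. We claim that
$$\Pr[V\ge K/200]+\Pr[X_j\le\mu/2]\ge1/200.\tag{5}$$

- *Case 1: $\Pr[Z_j=0]\le47/48$.* By Lemma 9 no value of $Z_j$ has probability above $47/48$. Hence $\Pr[y_a\ne y_a']\ge1/48-28/3000\ge1/100$. The number of unequal pairs is at most $K$ and has mean at least $K/100$. It is therefore at least $K/200$ with probability at least $1/200$. Since $V$ is at least this number, (5) holds.
- *Case 2: $\Pr[Z_j=0]>47/48$.* Then $\mathbb E\min(Z_j,Z_j')\le\mathbb EZ_j\cdot\Pr[Z_j'\ne0]\le b/8$, and so $\mathbb E\min(y_a,y_a')\le b/4$. With probability at least $3/4$ we thus have $\sum_a\min(y_a,y_a')\le bK$. On this event either $V\ge K/200$, or else by integrality
$$X_j\le bK+\sum_a|y_a-y_a'|\le bK+V\le\mu/2 .$$
Again (5) holds.

Given everything except the coins, $X_j$ is a constant plus $\frac12\sum_a\pm(y_a-y_a')$. By Theorem 3(c), for any $z$ we have $|X_j-z|\ge\sqrt V/4$ with conditional probability at least $3/32$. Together with (5), this shows that the left side of (4) is at least $3/6400>4\gamma$. Conditioning lowers each of its two terms by at most $\gamma$. ∎

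### C. Many epochs

**Theorem 12.** *For $\sigma\ge8$ we have $D^*=\Omega(M\min\{\Lambda,\sqrt n\})$ and $D^\circ=\Omega(M\min\{1/\varepsilon,\sqrt n\})$.*

*Proof.* Let $c_0=\gamma/180$, $c_1=c_0/96$ and $H=2b^2K$. Suppose for now that $K$ satisfies the hypothesis of Lemma 10 and that
$$\varepsilon H\le c_1,\qquad3000KH\le n.\tag{6}$$
Starting at time 0, run $H$ independent epochs on disjoint pools, each conditioned to be smooth. Fix the random string. Let $X_{ej}$ be the load that epoch $e$ sends to node $j$. The loads of different epochs are independent. Define
$$\kappa_e=\frac1{M\sqrt K}\sum_j\mathbb E|X_{ej}-\mathbb EX_{ej}|,\qquad\lambda_e=\frac1T\sum_j\mathbb E(\mu-X_{ej})^+ .$$
Lemma 11 and Markov's inequality give $60\kappa_e+2\lambda_e\ge2\gamma/3$, and hence $\kappa_e+\lambda_e\ge2c_0$.

Each of these quantities forces a backlog. Lemma 2 applied to epoch $h$ gives
$$\mathbb EN(hT+u)\ge(\lambda_h-\varepsilon)T-2u.\tag{7}$$
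Next let $X'_{ej}$ be independent copies of the loads. By symmetrization, Theorem 3(c) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_{e\le h}(X_{ej}-\mu)\Big|\ge\frac1{2\sqrt3}\,\mathbb E\Big(\sum_{e\le h}(X_{ej}-X'_{ej})^2\Big)^{1/2}\ge\frac1{4\sqrt H}\sum_{e\le h}\mathbb E|X_{ej}-\mathbb EX_{ej}| .$$
Note that $M\sqrt{K/H}=T/(2\sqrt2H)\ge T/(3H)$. So Lemma 2 applied to the first $h$ epochs gives
$$\mathbb EN(hT+u)\ge\Big(\frac1{24H}\sum_{e\le h}\kappa_e-\varepsilon H\Big)T-2u.\tag{8}$$

One of $\sum_{e\le H/2}\lambda_e$ and $\sum_{e\le H/2}\kappa_e$ is at least $c_0H/2$. In the first case use (7) for $h\le H/2$, and in the second use (8) for $h>H/2$. Either way there are $H/2$ values of $h$ over which $\mathbb EN(hT+u)$ averages at least $c_1T-2u$. Integrating over $0\le u\le c_1T/2$, the expected total delay is at least $Hc_1^2T^2/8$. There are $HT$ packets, so the mean delay is at least
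$$c_1^2T/8=c_1^2bKM/2.\tag{9}$$

It remains to choose the parameters. Let $q=c_2\min\{\Lambda,\sqrt n\}$ for a small constant $c_2$. If $q<1$, Lemma 1 suffices. Otherwise let
$$K=\min\big\{\lfloor q\rfloor,\ \max\{1,\lfloor(\sigma/48)^2\rfloor\}\big\},\qquad b=\lfloor q/K\rfloor .$$
Then $q/2\le bK\le q$ and $K\ge\frac12\min\{q,(\sigma/48)^2\}$. Consequently
$$\varepsilon H\le2\varepsilon q^2/K\le4c_2+9216c_2^2,\qquad3000KH\le6000c_2^2n .$$
So (6) holds for small $c_2$, and (9) gives the bound on $D^*$.

For a clockless rule, $\varphi_j$ does not depend on the phase, since each input sends at most one flow. Draw each epoch without conditioning. Then, in each class with $h$ active flows, reset the phases to $0,1/h,\dots,(h-1)/h$. The loads are unchanged, so Lemma 11 still applies. Each class now contributes $\lceil hu\rceil-hu\in[0,1)$ to $\Delta$. Hence $0\le\Delta<8$, and the traffic is admissible for every $K$. Repeating the argument with $q=c_2\min\{1/\varepsilon,\sqrt n\}$, $K=\lfloor q\rfloor$ and $b=1$ gives the bound on $D^\circ$. ∎

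This proof uses only the number of packets sent to each node. It therefore applies even if each input knows its own future arrivals and the links are served in any order.

### D. Reusing the inputs

When $\varepsilon$ is very small, even rare idleness on a link wastes more capacity than is spare. This raises the bound above $M\sqrt n$. Here we do use the fact that a local rule cannot see the future.

**Theorem 13.** *For $\sigma\ge8$ and $\varepsilon n\le1$ we have $D^*=\Omega\big(M\min\{n,\sqrt{n\log(e/(\varepsilon n))}\}\big)$.*

*Proof.* Since $\Lambda\ge\sqrt n$, Theorem 12 gives $\Omega(M\sqrt n)$. We may therefore assume that $n$ and $1/(\varepsilon n)$ exceed suitable constants. Let a rule have worst-case mean delay $qM$. Then $q\ge1$, and we may assume that $q/n$ is below a suitable constant.

Take $K=1$, $b=\lceil33q/\gamma\rceil$ and $H=\lfloor n/3000\rfloor$. Every epoch is then smooth, and $\varepsilon HT\le qM$ because $\varepsilon n$ is small. A *round* consists of $H$ independent epochs on disjoint pools. Run $R+1$ independent rounds, reusing the pools, where $R$ is large. We study the first $R$ of them.

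*Step 1: backlog and idleness are small on average.* Let $t$ be an epoch boundary, let $u\le HT$, and suppose that the traffic lasts until $t+u$. Between $t$ and $t+u$ at least $u-4$ packets arrive and at most $(1+\varepsilon)u+M$ leave. Hence $N(t+u)\ge N(t)-4qM$. Also
$$\mathbb E\int N(t)\,dt\le qM(R+1)HT.\tag{10}$$
So $\mathbb EN$ averages at most $5qM$ over the starts of all rounds, and likewise over the starts of all epochs. It follows that it averages at most $10qM$ over the starts of the first $R$ rounds, over their ends, and over the ends of their epochs.

During these $R$ rounds the $M$ links into the output are idle for total time at most
$$MRHT-\tau\big(RHT-N(RHT)\big)=\tau\big(\varepsilon RHT+N(RHT)\big).$$
We always have $N(t+u)\ge N(t)-M-2u$, and so $\int N\ge((N(RHT)-M)^+)^2/4$. By (10), $\mathbb EN(RHT)=o(R)$ as $R\to\infty$. For large $R$, the expected idle time per link and round is therefore at most
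$$2\tau\varepsilon H\mu.\tag{11}$$

*Step 2: many loads are unpredictable.* Choose one of the $R$ rounds uniformly. Let $\mathcal F$ consist of this choice, the random string and all earlier traffic. Given $\mathcal F$, the loads $X_{ej}$ of the $H$ epochs are independent across $e$, and Lemma 11 applies to each epoch. Call $(e,j)$ *unsettled* if $\Pr[X_{ej}=z\mid\mathcal F]\le1-\gamma$ for all $z$.

A pair that satisfies (4) and is not unsettled has $\mathbb E[(\mu-X_{ej})^+\mid\mathcal F]\ge\gamma\mu/2$. By Lemma 2 and Step 1, the average of $\mathbb E(\mu-X_{ej})^+$ over all pairs is at most $11q\le\gamma\mu/12$. Thus the expected fraction of unsettled pairs is at least $1/3-1/6=1/6$.

Now choose $j$ uniformly. With probability at least $1/12$ it is unsettled in at least $H/12$ epochs. Let $N_j$ count the undelivered packets routed to $j$ at the start of the round, and let $S_j=\sum_e(X_{ej}-\mu)$. Step 1 and Lemma 2 give $\mathbb EN_j\le10q$ and $\mathbb ES_j^+\le11q$. By Markov's inequality, with probability at least $1/12-2/50>1/24$ the pair $(\mathcal F,j)$ has at least $H/12$ unsettled epochs and satisfies
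$$N_j\le500q,\qquad\Pr[S_j\ge2200q\mid\mathcal F,j]\le1/4 .$$
Condition on such a pair.

*Step 3: the link sometimes runs dry.* An unsettled load $X$ has a threshold $z$ with $\Pr[X\le z]\ge\gamma/2$ and $\Pr[X>z]\ge\gamma/2$. So $X$ can be generated by a procedure that, with probability $\gamma$, draws one value from each side of $z$ and chooses between them by a fair coin. We can therefore write
$$S_j=S'+\tfrac12\sum_{l=1}^\nu\pm d_l,\qquad d_l\ge1,$$
where the signs are fair and independent given $S'$, $\nu$ and the $d_l$. By symmetry $\Pr[S'\ge2200q]\le1/2$. The number $\nu$ is binomial with mean at least $\gamma H/12$, so for large $n$ we have $\nu\ge\gamma H/24$ with probability at least $3/4$. Hence with probability at least $1/4$ both $S'<2200q$ and $\nu\ge\gamma H/24$.

In that case split the signs into $\ell=\lceil C_1q^2/n\rceil$ blocks of at least $\gamma H/(48\ell)$ signs each, where $C_1$ is a large constant. This is possible because $q/n$ is small and $n$ is large. Apply Theorem 3(c) to every block. With probability at least $(3/32)^\ell$,
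$$S_j\le2200q-\tfrac14\sqrt{\gamma H\ell/48}\le-501q .$$
Node $j$ then has at most $H\mu-q$ packets to send during the round, so its link is idle for time at least $\tau q$.

Comparing with (11) gives $\frac1{96}(3/32)^\ell\le2\varepsilon H\mu/q=O(\varepsilon n)$. Since $\varepsilon n$ is small, this forces $q^2/n=\Omega(\log(1/(\varepsilon n)))$. ∎

### E. The optimal tradeoff with the number of middle nodes

We can now state the main result.

**Theorem 14.** *Let $M\ge2$, $0<\varepsilon\le1$ and $\sigma\ge8$.*

1. *If $n\ge\Lambda^2$, then*
$$D^*=\Theta\Big(\sigma+M\min\Big\{\frac1\varepsilon,\frac\sigma{\sqrt\varepsilon}\Big\}\Big).$$
2. *If $n\ge\varepsilon^{-2}$, then $D^\circ=\Theta(\sigma+M/\varepsilon)$.*
3. *If $\varepsilon\le n^{-2}$, then $D^*=\Theta(\sigma+M\min\{n,\sqrt{n\log(2/\varepsilon)}\})$.*
4. *If $n<\Lambda^2$ and $\varepsilon>n^{-2}$, then $D^*$ is $\Omega(\sigma+M\sqrt n)$ and $O(\sigma+M\sqrt{n\log2n})$.*

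*Proof.* The upper bounds are in Sections IV-D and IV-E. The lower bounds are Lemma 1 and Theorems 12 and 13. In part 3, both $\log(2n/\varepsilon)$ and $\log(e/(\varepsilon n))$ are $\Theta(\log(2/\varepsilon))$. In part 4, $\log(2n/\varepsilon)\le3\log2n$. ∎

Since $\tau=m_0$ and $\tau\le M\le2\tau$, we can also solve the bounds of Section IV-D and Theorem 12 for $\varepsilon$.

**Corollary 15.** *There are constants $c,C>0$ with the following property. Let $\sigma\ge8$, let $C(1+\sigma/m_0)\le d\le c\sqrt n$, and put $\varepsilon_d=\min\{1/d,\sigma^2/d^2\}$. Suppose that $M=(1+\varepsilon)m_0\ge2$ nodes are active, with $0<\varepsilon\le1$. If $\varepsilon\ge C\varepsilon_d$, then some local rule has worst-case mean delay at most $d\tau$. If $\varepsilon\le c\varepsilon_d$, then none does. For clockless rules the same holds with $\varepsilon_d=1/d$.*

## VI. Numerical Results

The constants in the upper bounds are small enough to evaluate. The table gives the coefficient of $M$ in (1) and (2), rounded up, for $x=14$. This corresponds to a violation probability below $10^{-6}$. The entries are proved guarantees, not simulated delays.

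| $\varepsilon$ | Private windows | Shared windows, $\sigma=2$ | Shared windows, $\sigma=8$ |
|---|---|---|---|
| 0.1 | 146 | 158 ($L=15$) | 631 ($L=60$) |
| 0.01 | 1406 | 482 ($L=47$) | 1926 ($L=189$) |
| 0.001 | 14006 | 1505 ($L=150$) | 6019 ($L=599$) |

A tenfold cut in spare capacity multiplies the private bound by about 10 and the shared bound by about 3. Shared windows give the better guarantee when the traffic is well regulated and the router runs close to its minimum power.

## VII. Conclusion

We have determined, up to constant factors, the best energy-delay tradeoff of a Load-Balanced Router whose inputs do not communicate, for $\sigma\ge8$ and $n\ge\Lambda^2$. For bounded bursts and sufficiently many ports, a common clock and shared random bits reduce the spare capacity needed for a delay of $d$ link times from order $1/d$ to order $1/d^2$, and no local rule does better.

Two questions remain. The first is to close the gap of at most $O(\sqrt{\log2n})$ in part 4 of Theorem 14. The second is how the tradeoff changes when packets must leave the router in order.
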